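# Approximation Schemes for Steiner Trees with a Limited Number of Steiner Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ given stations in the plane are to be interconnected with the help of at most $k$ relays. Wang and Du showed that, if $P\ne NP$, the length of the longest link cannot be approximated with a ratio below $\sqrt2$ in the Euclidean plane or below 2 in the rectilinear plane. We study the same problem for every symmetric norm of the link lengths. For each fixed $p$ with $1\le p<\infty$, we give a polynomial-time approximation scheme for the sum of the $p$th powers of the lengths, with $k$ part of the input and no extra relays. The same holds for every symmetric norm that satisfies a growth condition. For an arbitrary symmetric norm we obtain ratio $2+\varepsilon$ with $k$ relays and ratio $1+\varepsilon$ with $(1+\varepsilon)k$ relays. The algorithms work in any fixed normed plane and take time polynomial in $n$ and $k$, provided that the norms can be evaluated. For slowly growing norms the lower bounds of Wang and Du persist.

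**Key Words.** Steiner tree, Approximation scheme, Symmetric norm, Wireless communication.

## 1. Introduction

Let $P$ be a set of $n\ge2$ *terminals* in a plane with a fixed norm. A *Steiner tree* is a tree with straight edges whose vertices are the terminals and some additional points, its *Steiner points*. We allow edges to cross and vertices to coincide. We write $|e|$ for the length of an edge and $\operatorname{len}(E)$ for the total length of an edge set.

A *symmetric norm* is a norm $f$ on finitely supported real sequences that is invariant under permutations and sign changes. Its value on the edge lengths of a tree $T$ is denoted by $f(T)$. An important example is $\sigma_j$, the sum of the $j$ largest lengths. Let $\varphi(m)$ be the value of $f$ on $m$ ones, with $\varphi(0)=0$.

- We call $f$ *steep* if there is an integer $c$ with $\varphi(cm)\ge2\varphi(m)$ for all $m$.
- We call $f$ *flat* if for every $\xi>0$ there is an integer $i\ge1$ with $\varphi(m^{i+1})\le(1+\xi)\varphi(m^i)$ for all large $m$.

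Every $\ell_p$ norm with $p<\infty$ is steep, and $\ell_\infty=\sigma_1$ is flat. Some norms are neither.

In a wireless network the Steiner points are relays, and only a limited number of them can be bought. The longest link determines the range that the stations need. The total energy spent on the links is modeled by $\sum_e|e|^p$, typically with $2\le p\le4$. Both objectives are cases of the *$k$-Steiner tree problem for $f$*: given $P$ and an integer $k\ge1$, minimize $f(T)$ over all Steiner trees $T$ with at most $k$ Steiner points.

For the longest link, Wang and Du [20] gave a ratio-2 approximation and proved that there is no approximation scheme unless $P=NP$. For $\sum_e|e|^p$ with $p>1$, the best guarantee that we know of is $3\cdot2^{p-1}$, due to Burt, Ras and Costa [9]. We prove the following for every fixed $\varepsilon>0$.

(a) For every steep norm, and for $\sum_e|e|^p$ with any fixed $p\ge1$, there is a polynomial-time approximation with performance ratio $1+\varepsilon$. For every symmetric norm there is one with ratio $2+\varepsilon$ (Theorem 11).

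(b) If $(1+\varepsilon)k$ Steiner points are allowed, then ratio $1+\varepsilon$ is attained for all symmetric norms by one list of trees, which is computed without knowledge of the norm (Theorem 9).

(c) If $P\ne NP$, no flat norm admits a ratio below 2 in the rectilinear plane or below $\sqrt2$ in the Euclidean plane (Theorem 1).

For example, give the $j$th longest edge the weight $j^{-\omega}$. In the rectilinear plane, the infimum of the attainable ratios is then 1 for $0\le\omega<1$, and it is 2 for $\omega\ge1$ unless $P=NP$.

Throughout, "polynomial" means polynomial in $n$ and $k$, with an exponent that may depend on $\varepsilon$. Arithmetic operations and evaluations of the norms count as single steps. For rational input in the Euclidean or rectilinear plane, all constructed points are rational and polynomial precision suffices.

## 2. Lower Bounds

Let $M$ be a minimum spanning tree of $P$, and let $\lambda$ be the length of its longest edge. Deleting this edge splits $P$ into two sets at distance $\lambda$. Any Steiner tree joins the two sets by a path whose inner vertices are Steiner points. Hence every Steiner tree $T$ with at most $k$ Steiner points satisfies
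$$\sigma_{k+1}(T)\ge\lambda. \tag{1}$$

**THEOREM 1.** *Let $\beta=2$ in the rectilinear plane and $\beta=\sqrt2$ in the Euclidean plane. Let the objective be a fixed flat norm, or $\sigma_j$ with $j=\lceil k^{1-\gamma}\rceil$ for a fixed $0<\gamma<1$. If $P\ne NP$, no polynomial-time approximation for the $k$-Steiner tree problem has a performance ratio smaller than $\beta$.*

PROOF. For the objective $\sigma_1$ this is Theorem 1 of [20], whose instances have $k$ polynomially bounded in $n$. We reduce from that case. Suppose that ratio $\alpha$ is attainable for our objective, where $1\le\alpha<\beta$. Fix $\xi>0$ with $\alpha(1+\xi)^2<\beta$.

Let $(P,k)$ be an instance with optimal bottleneck $t^*$. By (1), $\lambda/(k+1)\le t^*\le\lambda$. By trying a geometric sequence of values, we may assume that we know $t$ with $t^*\le t\le(1+\xi)t^*$. Put $t'=\alpha(1+\xi)t$, so that $t\le t'<2t$.

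Let $p_L$ be a leftmost and $p_R$ a rightmost terminal. Form a *module* by adding to $P$ two horizontal chains of $2k+2$ terminals at spacing $t$, one to the left of $p_L$ and one to the right of $p_R$. Place $q$ translates of the module in a row, identifying the ends of consecutive chains. Call the resulting set $P'$ and give it the budget $qk$. It has a feasible tree with at most $qC$ edges, each of length at most $t$, where $C=n+5k+4$.

We choose $q$ and $j$ with $jk\le q$ so that the approximation returns a tree with fewer than $j$ edges longer than $t'$.

- For a flat norm, take $i$ from the definition, and take $m=kC$, increased to a constant if necessary. Put $j=m^i$ and $q=jk$. The returned tree has cost at most $\alpha t\varphi(m^{i+1})\le t'\varphi(j)$.
- For the other objective, take $q=\lceil(2k^2)^{1/\gamma}\rceil$ and $j=\lceil(qk)^{1-\gamma}\rceil$. Then $jk\le2k^2q^{1-\gamma}\le q$, and the returned tree has cost at most $jt'$.

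Delete the edges longer than $t'$, and discard the components without terminals. Reconnect the others by fewer than $j$ edges of a minimum spanning tree of $P'$. Each such edge has length at most $(k+1)t$, and we divide it evenly by $k$ Steiner points. Now all edges have length at most $t'$, and there are fewer than $q(k+1)$ Steiner points. So the open vertical strip spanned by some module contains at most $k$ Steiner points.

Each of the two chains of this module spans $k+1$ disjoint open vertical slabs of width $2t$. On each side choose a slab without Steiner points. No edge jumps over a slab.

Map all vertices in the left slab, or left of it, to the module's copy of $p_L$. Treat the right side in the same way. Project every other vertex horizontally onto the closed vertical strip between $p_L$ and $p_R$. The projection increases no distance, and it agrees with our map on the terminals inside the two slabs. Hence no edge becomes longer.

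The image is a connected graph on a copy of $P$ and at most $k$ further points. Its edges have length at most $t'\le\alpha(1+\xi)^2t^*$. This contradicts the theorem of Wang and Du. □

## 3. An Approximation Scheme for All Symmetric Norms

In this section we compute the list promised in (b). After the short edges of $M$ are fixed, only $O(k)$ groups of terminals remain to be joined. We show that the rest of any tree splits into small subtrees near the terminals and a long-range part. The small subtrees are imitated by means of separators and enumeration. For the long-range part only the total length and the number of edges matter, because even spacing is best for all symmetric norms.

We identify an edge set with the multiset of its lengths, padded with zeros. Write $X\preceq Y$ if $\sigma_j(X)\le\sigma_j(Y)$ for all $j$. By Fan's dominance theorem [5, Chapter IV], $X\preceq Y$ implies $f(X)\le f(Y)$ for every symmetric norm $f$. For a disjoint union,
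$$\sigma_j(X\uplus Y)=\max_{0\le i\le j}\bigl(\sigma_i(X)+\sigma_{j-i}(Y)\bigr).$$
Hence $\preceq$ is preserved under disjoint unions, and $\sigma_j(X\uplus Y)\le\sigma_j(X)+\sigma_j(Y)$.

We start with known facts about minimum spanning trees.

**LEMMA 2.** *Let $S$ be a set of at most $k$ points outside $P$. There is a minimum spanning tree $T$ of $P\cup S$ that has maximum degree at most 9 and contains all but at most $8k$ edges of $M$. Moreover, $T\preceq T'$ for every spanning tree $T'$ of $P\cup S$.*

PROOF. The last statement follows from Lemma 3 of [20]: for every $i$, a minimum spanning tree minimizes the $i$th smallest edge length.

Let $u$ and $v$ be neighbors in $T$ of a vertex placed at the origin, with $|u|\le|v|$. Let $\hat u,\hat v$ be the corresponding unit vectors. By minimality,
$$|v|\le|u-v|\le|u|\,|\hat u-\hat v|+|v|-|u|,$$
so $|\hat u-\hat v|\ge1$. The open balls of radius $1/2$ about these unit vectors are thus disjoint, and they lie in a ball of radius $3/2$. Comparing areas bounds the degree by 9.

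Construct $T$ by Kruskal's algorithm, breaking ties in favor of the edges of $M$. Then every edge of $T$ between two terminals belongs to $M$. There are at least $(n+|S|-1)-9|S|\ge n-1-8k$ such edges. □

For $\tau>0$, let $M_\tau$ be the spanning forest formed by the edges of $M$ of length at most $\tau$. Terminals in different components of $M_\tau$ are more than $\tau$ apart. The *drawing* of a component is the union of its terminals and edges. Every point of a drawing is within $\tau/2$ of one of its terminals, so different drawings are disjoint.

Fix $\delta\le1/40$ with $1/\delta$ an integer, and put
$$K=k/\delta,\qquad \eta=\delta^3/120.$$
A *constant* may depend on $\delta$ and on the norm of the plane.

Let $T^*$ be an arbitrary Steiner tree with at most $k$ Steiner points. Our aim is to imitate it. After merging coincident vertices, we may assume that it is the tree of Lemma 2. Let $r$ be the power of two with $r\le\sigma_k(T^*)/k<2r$. The algorithm will try all relevant values of $r$, so we rescale to $r=1$. Then
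$$\sigma_j(T^*)\ge\min(j,k)\quad\text{for all }j,\qquad \sigma_k(T^*)<2k. \tag{2}$$

Let $y$ be the length of the $(K+8k)$th longest edge of $M$, or 0 if there is no such edge. Put $\theta=\max(y,\delta)$ and $F=M_\theta$. The components of $F$ are called *groups*. There are at most $K+8k$ of them.

**LEMMA 3.** *We have $\theta\le2$ and $F\cup T^*\preceq(1+8\delta)T^*$. There is a set $E\subseteq T^*\setminus F$ such that $F\cup E$ is a spanning tree on the vertices of $T^*$ and*
$$|E|\le2K,\qquad \operatorname{len}(E)\le4K,\qquad \operatorname{len}(M\setminus F)\le8K.$$

PROOF. The set $F\setminus T^*$ consists of at most $8k$ edges, each of length at most $\theta$. If $\theta=\delta$, they increase $\sigma_j$ by at most $\delta\min(j,8k)\le8\delta\sigma_j(T^*)$.

Otherwise $\theta=y$, and Lemma 2 shows that $T^*$ has at least $K$ edges of length at least $y$. Thus $y<2$ by (2). The extra edges do not change $\sigma_j$ for $j\le K$. For $j>K$ they increase it by at most $8ky=8\delta Ky\le8\delta\sigma_j(T^*)$.

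Choose $E$ by extending $F$ to a spanning tree inside $F\cup T^*$. Then $|E|\le K+9k\le2K$, and
$$\operatorname{len}(E)\le\sigma_{2K}(T^*)\le(2K/k)\,\sigma_k(T^*)\le4K.$$

*Split* $E$ at the terminals, that is, give each edge its own copies of its terminal ends. The terminals of each resulting tree can be joined by a path of at most twice the length of that tree. These paths together with $F$ connect $P$. The minimality of $M$ now gives $\operatorname{len}(M\setminus F)\le2\operatorname{len}(E)$. □

Every Steiner point of $T^*$ is within $4K$ of a terminal. By laying a fine grid around each terminal, we obtain a set $Q$ of $O(nk^2)$ points such that every Steiner point of $T^*$ is within $\delta^2$ of a point of $Q$.

Next we choose the scale that separates short range from long range. Let $N(x)$ be the number of edges of $M$ longer than $x$. No edge longer than 2 lies in $F$, so
$$\sum_{i\ge1}2^iN(2^i)\le2\operatorname{len}(M\setminus F)\le16K.$$
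Choose $a\in\{2,4,\dots,2^{1/\eta^2}\}$ minimizing $aN(a)$. Put $N=N(a)$ and $D=a/\eta$. Then $D$ is bounded by a constant and $aN\le16\eta^2K$, that is,
$$ND\le16\eta K. \tag{3}$$
The $N+1$ components of $M_a$ are called *clusters*. Each group lies in one cluster.

**LEMMA 4.** *The set $E$ can be partitioned into* near trees *and* far edges *so that, for some $c\le54\eta K/a$, the following hold.*

(i) *Each near tree contains a terminal, has at most $D$ edges, and has length at most $D$. No two near trees share a Steiner point.*

(ii) *The graph formed by $F$ and the near trees has at most $c+1$ components.*

(iii) *If the near trees contain $s$ Steiner points, there are at most $k-s+c$ far edges.*

PROOF. Split $E$ at the terminals and root each tree. Give each edge $e$ the weight $1+|e|$. The total weight is at most $6K$.

While a remaining tree has weight more than $D$, take a lowest vertex $v$ whose subtree has weight more than $D$. Delete the at most 9 edges at $v$, and set aside $v$ and the subtrees of its children. Each step removes weight more than $D$ from the remaining trees. Hence the number $c$ of deleted edges is at most $54K/D=54\eta K/a$.

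In the end all trees have weight at most $D$. Those that contain a terminal and an edge are the near trees. All other edges of $E$, including the deleted ones, are far. This gives (i).

Deleting $c$ edges from the tree $F\cup E$ leaves $c+1$ components, and each tree without terminals is one of them. This gives (ii). The trees without terminals have at most $k-s$ vertices in all, which gives (iii). □

We first deal with the near trees. Let $\Gamma$ be the graph on the groups in which two groups are adjacent if they contain terminals at distance at most $2D$. We use two published results.

- An intersection graph of finitely many path-connected sets in the plane, with $\mu$ edges, has a set of $O(\sqrt\mu)$ vertices whose removal leaves components with at most $2/3$ of the vertices each (Lee [17]).
- If a graph with $m$ vertices has such a separator of size $z$, one can find in polynomial time a set of $O(z\log m)$ vertices whose removal leaves components with at most $3m/4$ vertices each (Leighton and Rao [18]).

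**LEMMA 5.** *There is a constant $h$ for which we can find, in polynomial time, a set $Z$ of at most $\eta K/a$ groups such that every component of $\Gamma-Z$ has at most $h$ groups.*

PROOF. For each group take the union of the closed balls of radius $D$ about its terminals. These sets are path-connected because $\theta\le2$, and $\Gamma$ is their intersection graph.

We show that $\Gamma$ is sparse. Different groups are more than $\delta$ apart, so a ball of radius $4D$ contains terminals of at most $t=(8D/\delta+1)^2$ groups. Consider an induced subgraph with $m$ vertices and $\mu$ edges. For each of its edges fix a segment $pp'$ of length at most $2D$ between terminals of the two groups.

Select each of the $m$ groups independently with probability $1/t$. Say that the segment $pp'$ *survives* if both its groups are selected and no third selected group has a terminal within $4D$ of $p$. This happens with probability at least
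$$t^{-2}(1-1/t)^{t-2}\ge1/(3t^2).$$

A surviving segment cannot meet the drawing of a third selected group. Nor can it meet another surviving segment, since that segment has an end in a third selected group. In both cases the third group would have a terminal within $4D$ of $p$. The drawings are connected and disjoint, so contracting them shows that the surviving edges form a planar graph on the selected groups. Taking expectations gives $\mu/(3t^2)\le3m/t$, that is, $\mu\le9tm$.

By the two cited results, in every induced subgraph with $m$ vertices we can find a separator of size at most $Cm^{3/4}$ that leaves components of size at most $3m/4$. Here $C$ is a constant. Apply this recursively to every component with more than $h$ vertices, and let $Z$ be the union of the separators.

Charge each separator evenly to the vertices of the subgraph that it splits. A vertex is charged at most
$$Ch^{-1/4}\sum_{i\ge0}(3/4)^{i/4}\le15Ch^{-1/4}.$$
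There are at most $2K$ groups and $a$ is bounded by a constant, so a large constant $h$ gives $|Z|\le\eta K/a$. □

A *block* is a tree that contains a terminal, has at most $D$ edges and length at most $2D$, and has its Steiner points at points of $Q$. Steiner points of different blocks are regarded as different vertices. There are polynomially many blocks.

**LEMMA 6.** *We can compute in polynomial time a list of families of blocks, one of which has the following properties.*

(i) *It has at most $s$ Steiner points, where $s$ is as in Lemma 4.*

(ii) *Its edges can be matched to distinct edges of the near trees so that each is at most $3\delta^2$ longer than its partner.*

(iii) *Together with $F$ it forms a graph with at most $c+|Z|+1$ components.*

PROOF. Call the components of $\Gamma-Z$ *pieces*. The groups met by a block are pairwise adjacent in $\Gamma$, so a block meets at most one piece.

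Consider a family of blocks that meet a piece $A$. Take the groups of $A$ and one extra node standing for all of $Z$, and join these as the blocks do. Let $u$ be the number of components that avoid the extra node. The *type* of the family is the vector consisting of

- the number $u$,
- the number of Steiner points, and
- for each $0\le i\le2D/\delta^2$, the number of edges $e$ with $\lceil|e|/\delta^2\rceil=i$.

Suppose that one family is chosen for each piece. Then the sum of the values $u$ counts the components of the union of $F$ and all the blocks that contain no group of $Z$. Indeed, a path from a group of $A$ uses only blocks meeting $A$ until it first reaches $Z$.

For each piece enumerate all families of at most $h$ blocks that meet it. A sum of types, one from each piece, has a constant number of coordinates, each an integer of size $O(k)$. Processing the pieces one at a time, we compute every attainable sum together with one choice of families attaining it. These choices form the list.

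Now move the Steiner points of the near trees to nearest points of $Q$. Each edge grows by at most $2\delta^2$, so each near tree becomes a block. Discard the blocks that meet no piece. For each piece, scan its blocks and keep only those that decrease $u$. At most $h$ are kept, and the final value of $u$ is unchanged. By Lemma 4(ii), the values $u$ sum to at most $c+1$.

The list contains a family with the same sum of types as the kept blocks. This family satisfies (i). It satisfies (ii) because two edges in the same length class differ by at most $\delta^2$. It satisfies (iii) because at most $|Z|$ components contain a group of $Z$. □

We turn to the far edges. Let $\Lambda\le4K$ be their total length. A *backbone* is a straight-line graph, on terminals and Steiner points, that becomes connected when each cluster is contracted to a node. We use the theorem of Borradaile, Klein and Mathieu [7]: for every fixed $\eta>0$, the Steiner tree problem in planar graphs with nonnegative edge weights has a polynomial-time approximation with ratio $1+\eta$.

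**LEMMA 7.** *We can compute in polynomial time a backbone $B$ with at most $N$ Steiner points and $\operatorname{len}(B)\le\Lambda+\delta^2k$.*

PROOF. If $N=0$, no edges are needed. Let $N\ge1$.

To *prune* a connected graph containing the $N+1$ cluster nodes, take a minimal subtree containing these nodes and suppress its other vertices of degree 2. Suppose that $w$ other vertices remain. They have degree at least 3, and the tree has $N+w$ edges, so at most $2N-w$ edge ends lie at cluster nodes. At least $N+1$ ends lie there. Hence $w<N$, there are fewer than $2N$ edges, and at most $2N$ edge ends lie at cluster nodes.

We first show that a short backbone exists. In $F\cup E$, move each Steiner point of a near tree to a terminal of that tree. Contract the clusters and take a minimal subtree containing the cluster nodes. The edges of $F$ have disappeared. A remaining edge of a near tree has length at most $D$ and has both ends at cluster nodes. A far edge has grown by at most $D$ for each of its ends at a cluster node. So the subtree has length at most $\Lambda+2ND$.

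Complete the pruning, replacing suppressed paths by straight segments, and move the remaining Steiner points to $Q$. This adds at most $4N\delta^2\le ND$ to the length. We have obtained a backbone on $P\cup Q$ of length at most $\Lambda+3ND$.

Draw all segments between points of $P\cup Q$ and put a vertex at every crossing. This gives a plane graph of polynomial size. Give weight 0 to its edges that lie in the drawing of a cluster, and weight every other edge by its length. By the preceding paragraph, $P$ can be connected in this graph with weight at most $\Lambda+3ND$.

Apply the algorithm of [7], contract the disjoint drawings of the clusters, and prune the solution. Each edge end at a cluster node is a point of that cluster's drawing. Move it by at most $a/2$ to a terminal of the cluster. The resulting backbone $B$ has fewer than $N$ Steiner points. By (3),
$$\operatorname{len}(B)\le(1+\eta)(\Lambda+3ND)+aN\le\Lambda+4\eta K+7ND\le\Lambda+116\eta K\le\Lambda+\delta^2k.\qquad\square$$

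The algorithm is shown in Figure 1. Once $r$ is given, the objects $F$, $Q$, $a$, $Z$, $B$ and the list of Lemma 6 are computed without reference to $T^*$.

> 1. Compute $M$ and output it.
> 2. For each power of two $r$ with $\lambda/(4k)\le r\le\lambda/\delta$, rescale to $r=1$ and perform Steps 3–7.
> 3. Compute $\theta$, $F$ and $Q$. If $\theta>2$, pass to the next $r$.
> 4. If $k<1/\delta$, output a minimum spanning tree of $P\cup S$ for every $S\subseteq Q$ with $|S|\le k$, and pass to the next $r$.
> 5. Compute $a$, $Z$, the list of Lemma 6 and the backbone $B$. Perform Steps 6 and 7 for each family in the list and each $b=1,\dots,2k$.
> 6. Start with $F$ and the family. Add edges of $M_a$ one at a time, as long as they join different components. Divide each added edge into the fewest equal parts of length at most $\delta$.
> 7. Add $B$, dividing each of its edges into the fewest equal parts of length at most $\operatorname{len}(B)/b$. If the graph has at most $(1+5\delta)k$ Steiner points, output a spanning tree of it.

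**Fig. 1.** Computing the list of trees.

**LEMMA 8.** *The algorithm in Figure 1 outputs a tree $T$ with $T\preceq(1+16\delta)T^*$.*

PROOF. Let $r$ be the scale of $T^*$. By (1), $\lambda\le2\sigma_k(T^*)<4kr$. If $r>\lambda/\delta$, then $F=M$, and $M$ is the required tree by Lemma 3. Otherwise $r$ is tried in Step 2 and passes Step 3.

Suppose that $k<1/\delta$. Moving the Steiner points of $T^*$ to $Q$ lengthens at most $9k$ edges, by at most $2\delta^2$ each. By (2) and Lemma 2, Step 4 outputs a tree $T\preceq(1+18\delta^2)T^*$.

Now let $k\ge1/\delta$, and put $\kappa=\lceil\delta k\rceil\le2\delta k$. Take the family of Lemma 6, and let $b$ be the number of far edges plus $\kappa$. Lemma 4 and (3) give $c\le\delta k$ and $N\le\delta k$. In particular,
$$b\le k-s+3\delta k\le2k.$$
After Step 6 each cluster lies in one component, so the graph of Step 7 is connected.

Step 6 adds at most $c+|Z|$ edges, of total length at most $(c+|Z|)a\le55\eta K\le\delta^2k$. Dividing them takes at most $\delta k$ Steiner points. The set $R$ of resulting parts satisfies
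$$\sigma_j(R)\le\min(\delta j,\delta^2k)\le\delta\min(j,k).$$
Dividing the edges of $B$ takes at most $b$ Steiner points. The total number of Steiner points is thus at most
$$s+\delta k+N+b\le(1+5\delta)k,$$
and a tree $T$ is output.

Let $B'$ be the divided backbone. Let $X$ consist of the lengths of the far edges and $\kappa$ copies of $\delta$. Then $X$ has $b$ entries, and their sum is at least $\Lambda+\delta^2k\ge\operatorname{len}(B)$. Hence
$$\sigma_j(B')\le\min(j/b,1)\operatorname{len}(B)\le\sigma_j(X),$$
that is, $B'\preceq X$.

The edges of $T$ come from $F$, the blocks, $B'$ and $R$. Replace $B'$ by $X$, and compare the blocks with the near trees by Lemma 6(ii). The near trees and the far edges partition $E$, so
$$\sigma_j(T)\le\sigma_j(F\cup E)+3\delta^2\min(j,2K)+\delta\min(j,\kappa)+\sigma_j(R).$$
The first term is at most $(1+8\delta)\sigma_j(T^*)$ by Lemma 3. The other three sum to at most $8\delta\min(j,k)$, which is at most $8\delta\sigma_j(T^*)$ by (2). □

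There are $O(\log(k/\delta))$ values of $r$. The running times in Lemmas 5–7 use only the bound on the number of groups and $\delta\le\theta\le2$, so they hold for every $r$ that passes Step 3. Taking $\delta\le\varepsilon/40$, we arrive at the main result of this section.

**THEOREM 9.** *Fix a normed plane and $0<\varepsilon\le1$. A deterministic polynomial-time algorithm computes, from $P$ and $k$, a list of Steiner trees with at most $(1+\varepsilon)k$ Steiner points each, with the following property. For every Steiner tree $T^*$ with at most $k$ Steiner points, the list contains a tree $T$ such that*
$$f(T)\le(1+\varepsilon)f(T^*)$$
*holds for all symmetric norms $f$ simultaneously.*

## 4. Meeting the Budget

In this section we remove the extra Steiner points. Doing so may double some edges, but we can arrange that only a few edges grow, and by amounts no larger than many other edges.

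**LEMMA 10.** *Let $0<\varepsilon\le1$, and let $T$ be a Steiner tree with at most $(1+\varepsilon/8)k$ Steiner points. We can compute in polynomial time a Steiner tree $T'$ with at most $k$ Steiner points such that, for every symmetric norm $f$,*
$$f(T')\le\left(1+\min\left\{1,\frac{4\varphi(\lfloor\varepsilon k\rfloor)}{\varphi(k)}\right\}\right)f(T).$$

PROOF. By Lemma 2 we may assume that $T$ has maximum degree at most 9. Suppose that it has $k+d$ Steiner points, where $0<d\le\varepsilon k/8$. Since a tree is bipartite, there is a set $I$ of more than $k/2$ pairwise nonadjacent Steiner points.

For $v\in I$, let $\ell(v)$ be the length of a shortest edge at $v$. Choose the $d$ points of $I$ with the smallest values $\ell(v)$, and let $\ell$ be the largest chosen value. Contract each chosen point into its nearest neighbor in $T$. The result is $T'$.

An edge has at most one chosen end $v$. It grows by at most $\ell(v)$, which does not exceed its own length. Hence $f(T')\le2f(T)$.

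Moreover, at most $8d\le\lfloor\varepsilon k\rfloor$ edges grow, each by at most $\ell$. By the triangle inequality,
$$f(T')\le f(T)+\ell\,\varphi(\lfloor\varepsilon k\rfloor).$$
More than $k/4$ points of $I$ were not chosen, and they lie on distinct edges of length at least $\ell$. Since $\varphi$ is nondecreasing and subadditive,
$$f(T)\ge\ell\,\varphi(\lceil k/4\rceil)\ge\ell\,\varphi(k)/4.$$
The lemma follows. □

Apply Theorem 9 with $\varepsilon/8$ in place of $\varepsilon$, apply Lemma 10 to every tree in the list, and return the tree with the smallest value of $f$. The performance ratio is at most
$$\left(1+\frac\varepsilon8\right)\left(1+\min\left\{1,\frac{4\varphi(\lfloor\varepsilon k\rfloor)}{\varphi(k)}\right\}\right). \tag{4}$$
This never exceeds $2+\varepsilon$.

If $\varphi(cm)\ge2\varphi(m)$ for all $m$, then $\varepsilon=c^{-i}$ gives $\varphi(\lfloor\varepsilon k\rfloor)/\varphi(k)\le2^{-i}$ for every $k$. If $f=\sigma_j$ with $j\ge\gamma k$, where $0<\gamma\le1$, the same quotient is at most $\varepsilon/\gamma$. In both cases (4) tends to 1 as $\varepsilon\to0$, uniformly in $k$. Finally, ratio $\alpha$ for the $\ell_p$ norm is ratio $\alpha^p$ for $\sum_e|e|^p$. We have proved the following.

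**THEOREM 11.** *In every fixed normed plane, with $k$ part of the input and at most $k$ Steiner points used, the $k$-Steiner tree problem has a deterministic polynomial-time approximation scheme for each of the following objectives:*

(i) *$\sum_e|e|^p$, for any fixed $1\le p<\infty$;*

(ii) *any fixed steep symmetric norm;*

(iii) *the sum of the $j$ longest edges, where $j\ge\gamma k$ for a fixed $\gamma>0$.*

*For every symmetric norm and every fixed $\varepsilon>0$, it has a polynomial-time approximation with performance ratio $2+\varepsilon$.*

## 5. Discussion

Theorems 1 and 11 show where the hardness found by Wang and Du lies. If $P\ne NP$, the sum of the $k^{1-\gamma}$ longest edges obeys the same lower bounds as the longest edge, while the sum of the $\gamma k$ longest edges has an approximation scheme. The constant 2 in Theorem 11 is then best possible in the rectilinear plane.

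We have not determined the best ratio for the longest edge in the Euclidean plane when only $k$ Steiner points may be used. Wang and Du conjectured it to be $\sqrt3$. Ratios $1.866+\varepsilon$ and $\sqrt3+\varepsilon$ are given in [21] and [14]. Our running times have very large exponents, and Lemmas 5 and 7 are specific to two dimensions.

The power-$p$ objective has been studied in [15], [4] and [9]. The guarantee in [9] is for a steinerized minimum spanning tree, and the same paper shows that this heuristic has ratio at least $\sqrt3^{\,p-1}(1+2^{1-p})$. General symmetric objectives were considered by Brazil, Ras, Swanepoel and Thomas [8], who solve the problem in time $O(n^{2k})$ for constant $k$, under restrictions on the norm and the objective. Other exact algorithms appear in [2], [3] and [6].

Approximation schemes were known for the total length with an unlimited number of Steiner points [1], and for a restricted bounded-edge-length problem in which the terminals are counted together with the Steiner points [12]. The scheme for map graphs in [10] also charges for the terminals. In our setting $n$ may be much larger than $k$, and the number of extra Steiner points must be small compared with $k$ alone.

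Several ideas used above come from earlier work. That an optimal tree drops only $O(k)$ edges of $M$ is used in [2] and [8]. The comparison of sorted edge lengths and the even division of edges are from [20]. Chakrabarty and Swamy [11] reduce general minimum-norm problems to the sums $\sigma_j$. Approximation by recursive separation goes back to Lipton and Tarjan [19], and was developed for sparse intersection graphs by Har-Peled and Quanrud [16]. The sampling argument in Lemma 5 follows the method of Clarkson and Shor [13].
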